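\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\KL}{V_{\rm KL}}

\title{Optimal Bregman gradient methods for relatively smooth minimization problems with an arbitrary separable prox-function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the dimension-free complexity of constrained relatively smooth convex minimization for every separable prox-function. Let $V$ be the Bregman divergence and let $\rho(\theta)$ be the best constant in the inequality $V(a+\theta(b-a),a)\le\rho(\theta)V(b,a)$. The minimax error of deterministic methods after $N$ gradient evaluations is of exact order $\rho(1/N)\,L\,V(x_*,x_0)$. Thus only the degenerate triangles in the triangular scaling property matter, and their scaling is both necessary and sufficient for acceleration. If the symmetry coefficient of $V$ is positive, this order is attained by a new accelerated method with a moving prox-function. If it is zero, as for the Shannon and Burg entropies, the non-accelerated Bregman gradient method is optimal for every $N$, including its constant. We also show that the optimal rate for the entropy on the $n$-dimensional simplex is $L\ln n/N$ when $n\ge N^{2+\nu}$, $\nu>0$. This recovers the logarithmic factor left open by Aguirre and Ostrovskii.
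\end{abstract}

\section{Introduction}

Many large-scale convex problems, among them the Poisson inverse problem and D-optimal design, have objectives whose gradients are not Lipschitz continuous. Relative smoothness \cite{BDX,BBT,LFN} handles them by comparing the curvature of the objective with that of a prox-function. Under this condition, the Bregman gradient method has error at most $LV(x_*,x_0)/N$ after $N$ iterations, whatever the prox-function. A central question of the subject is which prox-functions allow a faster rate.

The best known sufficient condition is the triangular scaling property of Hanzely, Richt\'arik and Xiao \cite{HRX}. With scaling factor $\gamma$ it gives the rate $N^{-\gamma}$. Savchuk et al.\ \cite{Sav} built adaptive, inexact and intermediate methods on this property for $\gamma\in(1,2]$. The property is restrictive: on the whole line it holds only for quadratic functions. The recent methods of \cite{Sci,YTT} avoid it, but their rates depend on geometric quantities encountered during the run.

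On the negative side, Dragomir et al.\ \cite{DTAB} showed that the bound $LV(x_*,x_0)/N$ cannot be improved by more than a factor of about $2$ within a class of Bregman methods. Their prox-function is constructed together with the hard objective. For the entropy on the simplex $\Delta_n$, Aguirre and Ostrovskii \cite{AO} proved the lower bound $L/(4(N+1))$ for $n=\Omega(N^2)$. They expected that the missing factor $\ln n$ could be recovered. The authors of \cite{HRX} asked for upper and lower bounds for every fixed prox-function.

In this paper, we answer that question for separable prox-functions, in the worst case over the dimension and the feasible set. The starting point is a feature of the intermediate method of \cite{Sav}, which goes back to \cite{DGN}: the oracle is called farther along the segment from $x_k$ to $z_k$ than the averaged point moves. There, this serves to limit the accumulation of errors. We show that it has a second effect. The cost of a step depends only on the \emph{mean} curvature of the prox-function along segments. This mean can be controlled without triangular scaling, provided that the prox-function of the auxiliary problem moves with the iterates.

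\subsection{Contributions}

The results of the paper are the following.
\begin{enumerate}
\item We express the minimax rate of every separable prox-function through one function $\rho$ of one variable (Theorem \ref{th:main}).
\item We propose a method that attains this rate whenever the symmetry coefficient is positive (Theorem \ref{th:upper}).
\item We prove the matching lower bound. When the symmetry coefficient is zero, it equals the guarantee of the Bregman gradient method exactly (Theorem \ref{th:lower}).
\item We close the logarithmic gap of \cite{AO} for the entropy on the simplex (Theorem \ref{th:simplex}).
\end{enumerate}

\subsection{Paper organization}

Sect.~\ref{s:basic} contains the definitions, the main theorem and examples. Sect.~\ref{s:upper} presents the accelerated method and its analysis. Sect.~\ref{s:entropy} gives lower bounds for the entropy, and Sect.~\ref{s:lower} transfers them to an arbitrary separable prox-function.

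\section{Problem statement, definitions and the main result}\label{s:basic}

\subsection{Relative smoothness and minimax risk}

A \emph{kernel} is a strictly convex $C^1$ function $h$ on an open interval $I\subset\R$ that is $C^2$ outside a finite set. It generates the prox-function $d(x)=\sum_{i=1}^nh(x_i)$ on $I^n$ and the Bregman divergence
\[
V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle .
\]
We use the same letter $V$ in all dimensions, including $n=1$. Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in Q}f(x),
\end{equation}
where $Q\subset I^n$ is compact and convex, and $f$ is convex on $Q$ and $C^1$ near $Q$. Put $l_y(x)=f(y)+\langle\nabla f(y),x-y\rangle$. The function $f$ is \emph{$L$-smooth relative to $d$} on $Q$ if
\[
f(x)\le l_y(x)+LV(x,y),\qquad\forall x,y\in Q,
\]
that is, if $Ld-f$ is convex on $Q$.

An \emph{$N$-step method} is any deterministic procedure that obtains $(f,\nabla f)$ at $N$ adaptively chosen feasible points and returns a feasible point $\hat x$. Its other computations are not restricted.

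\begin{definition}
The \emph{minimax risk} $\Risk_N(h)$ is the infimum of the numbers $c$ with the following property. For all $n$, $Q$, $x_0\in Q$ and $L,R>0$, there is an $N$-step method such that $f(\hat x)-f(x_*)\le cLR$ whenever $f$ is $L$-smooth relative to $d$ on $Q$ and \eqref{eq:problem} has a solution $x_*$ with $V(x_*,x_0)\le R$.
\end{definition}

The method may depend on $h,Q,x_0,L,R$. The Bregman gradient method $x_{k+1}=\arg\min_{x\in Q}\{l_{x_k}(x)+LV(x,x_k)\}$ satisfies $f(x_N)-f(x_*)\le LV(x_*,x_0)/N$ \cite{BDX,LFN}. Hence
\begin{equation}\label{eq:bpg}
\Risk_N(h)\le 1/N .
\end{equation}

\subsection{Triangular scaling and the scaling modulus}

The triangular scaling property with factor $\gamma$ \cite{HRX} requires that
\begin{equation}\label{eq:tsp}
V\big((1-\theta)x+\theta z,(1-\theta)x+\theta\tilde z\big)\le\theta^\gamma V(z,\tilde z)
\end{equation}
for all $x,z,\tilde z$ and $\theta\in[0,1]$. We keep only the degenerate case $x=\tilde z$.

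\begin{definition}
The \emph{scaling modulus} of $h$ and its \emph{symmetry coefficient} \cite{BBT} are
\[
\rho(\theta)=\sup_{a\ne b}\frac{V(a+\theta(b-a),a)}{V(b,a)},\quad\theta\in(0,1],
\qquad
\alpha=\inf_{a\ne b}\frac{V(a,b)}{V(b,a)}\in[0,1],
\]
where $a,b\in I$.
\end{definition}

Thus, for all $a,b\in I$,
\begin{equation}\label{eq:two}
V(a+\theta(b-a),a)\le\rho(\theta)V(b,a),\qquad \alpha V(b,a)\le V(a,b).
\end{equation}
Inequalities of the first type, with a power of $\theta$, have been used for Frank--Wolfe methods \cite{VS,TPT}.

\begin{lemma}\label{l:rho}
The function $\rho$ is nondecreasing and has the following properties.
\begin{enumerate}
\item[(i)] $\rho(\lambda\theta)\le\rho(\lambda)\rho(\theta)$ and $\theta^2\le\rho(\theta)\le\theta^{1+\alpha}$.
\item[(ii)] If $\alpha=0$, then $\rho(\theta)=\theta$.
\item[(iii)] $\rho(t)/t^2\le20\,\rho(\theta)/\theta^2$ for $\theta\le t\le1$.
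\end{enumerate}
\end{lemma}

\begin{proof}
For $a\ne b$ put $\varphi(t)=V(a+t(b-a),a)/V(b,a)$. This function is convex and increasing on $[0,1]$, with $\varphi(0)=\varphi'(0)=0$ and $\varphi(1)=1$. Its divergence $V_\varphi$ satisfies \eqref{eq:two}.

(i) Applying \eqref{eq:two} twice gives the first inequality. Letting $b\to a$ at a point where $h''$ is continuous and positive gives $\rho(\theta)\ge\theta^2$. The inequality $V_\varphi(0,t)\ge\alpha V_\varphi(t,0)$ reads $t\varphi'(t)\ge(1+\alpha)\varphi(t)$, and integration gives $\varphi(\theta)\le\theta^{1+\alpha}$.

(ii) We can choose $a,b$ with $\varphi'(1)-1=V_\varphi(0,1)\le\varepsilon$. Then $\varphi(\theta)\ge1-\varphi'(1)(1-\theta)\ge\theta-\varepsilon$.

(iii) For $s\in[0,1/2]$ we have
\[
\tfrac\theta4\big(\varphi'(s+\tfrac\theta4)-\varphi'(s)\big)\le V_\varphi(s+\tfrac\theta2,s)\le\rho(\theta)V_\varphi(1,s)\le\rho(\theta).
\]
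If $\theta\le t\le1/2$, we add $\lceil4t/\theta\rceil\le5t/\theta$ such inequalities and get $\varphi(t)\le t\varphi'(t)\le20t^2\rho(\theta)/\theta^2$. If $t>1/2$, then $\rho(t)/t^2\le2$ and the claim follows from (i).
\end{proof}

The main result follows by combining \eqref{eq:bpg} with Theorems \ref{th:upper} and \ref{th:lower} below.

\begin{theorem}\label{th:main}
Let $h$ be any kernel and $N\ge1$.
\begin{enumerate}
\item[(a)] If $\alpha=0$, then $\Risk_N(h)=\rho(1/N)=1/N$.
\item[(b)] If $\alpha>0$, then
\[
4\cdot10^{-5}\,\alpha\,\rho(1/N)\le\Risk_N(h)\le4\cdot10^{5}\,\alpha^{-2}\rho(1/N).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
For any $\gamma>0$, we have $\Risk_N(h)=O(N^{-\gamma})$ if and only if \eqref{eq:tsp} holds, up to a constant factor, for $x=\tilde z$. Moreover, either $\Risk_N(h)=1/N$ for all $N$, or $\alpha>0$ and $\Risk_N(h)=O(N^{-1-\alpha})$.
\end{corollary}

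Let us apply the theorem to some standard kernels.

\begin{example}[Entropies and barriers]
Suppose that $|h'|\to\infty$ at a finite endpoint of $I$. This holds for the Shannon entropy $t\ln t$, the Burg entropy $-\ln t$, and the Hellinger kernel $-\sqrt{1-t^2}$. Fix $b$ and let $a$ tend to that endpoint. By convexity $h(a)=o(|h'(a)|)$, so $V(a,b)/V(b,a)\to0$. Therefore $\Risk_N(h)=1/N$.
\end{example}

\begin{example}[Power kernels]
Let $h(t)=|t|^p$ with $p>1$, on $\R$ or on $(0,\infty)$. By homogeneity, $V(b,a)$ is comparable to $(|a|+|b-a|)^{p-2}(b-a)^2$, with constants depending on $p$. Hence $\alpha>0$, and the risk is of order $N^{-\min\{p,2\}}$.

On $\R$, triangular scaling gives no information for $p\neq2$. Indeed, letting $\tilde z\to z$ in \eqref{eq:tsp} gives $\theta^2h''(y)\le\theta^\gamma h''(z)$ for all $\theta\in(0,1)$ and all $y,z\ne0$. Letting $\theta\to1$ then forces $h''$ to be constant.
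\end{example}

\section{Accelerated Bregman method with a moving prox-function}\label{s:upper}

In this section, we assume $\alpha>0$. Let $h[x,t]=(h(t)-h(x))/(t-x)$, with $h[x,x]=h'(x)$. For $x\in I$ define
\[
\Phi_x(t)=h(x)+\int_x^th[x,r]\,dr .
\]
The quotient $h[x,r]$ increases in $r$ and lies between $h'(x)$ and $h'(r)$. Therefore $\Phi_x$ is convex, and
\begin{equation}\label{eq:phi}
\Phi_x\le h,\quad\Phi_x(x)=h(x),\quad\Phi_x'(x)=h'(x),\quad\Phi_x''(t)=\frac{V(x,t)}{(t-x)^2}\ \ (t\ne x).
\end{equation}
For vectors put $\Phi_x(u)=\sum_i\Phi_{x_i}(u_i)$. In all dimensions, $B_x(u,z)$ denotes the Bregman divergence of $\Phi_x$.

Algorithm \ref{alg} is an estimating sequence method \cite{Nes} in which $d$ is replaced by $\Phi_{x_k}$. As in \cite{DGN,Sav}, the weight $\theta_k$ of the query point exceeds the averaging weight $\tau_k$.

\begin{algorithm}[htb]
\caption{Accelerated Bregman Method with a Moving Prox-Function.}\label{alg}
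\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in Q$, $L>0$, $N\ge1$.
\STATE Set $k_0=\lceil256/\alpha\rceil$, $K=N+k_0$, $\kappa=20K^2\rho(1/K)$, $\beta=\alpha^2/(16000\,L\kappa)$, and $A_k=\beta(k+k_0)^2$.
\STATE Set $m_1(u)=A_1l_{x_0}(u)-d(x_0)-\langle\nabla d(x_0),u-x_0\rangle$ and $\Psi_1=m_1+d$.
\STATE $x_1=z_1=\arg\min_{u\in Q}\Psi_1(u)$.
\FOR{$k=1,\dots,N-1$}
\STATE $a_k=A_{k+1}-A_k$, \ $\tau_k=a_k/A_{k+1}$, \ $\theta_k=8/(k+1+k_0)$.
\STATE $y_k=x_k+\theta_k(z_k-x_k)$.
\STATE $m_{k+1}=m_k+a_kl_{y_k}$, \ $\Psi_{k+1}=m_{k+1}+\Phi_{x_k}$.
\STATE $z_{k+1}=\arg\min_{u\in Q}\Psi_{k+1}(u)$.
\STATE $x_{k+1}=x_k+\tau_k(z_{k+1}-x_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method calls the oracle $N$ times. Each auxiliary problem minimizes a separable convex function over $Q$. Its rate is as follows; we have not optimized the constants.

\begin{theorem}\label{th:upper}
Let $\alpha>0$, and let $f$ be convex and $L$-smooth relative to $d$ on $Q$. Then Algorithm \ref{alg} satisfies
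\[
f(x_N)-f(u)\le3.2\cdot10^5\,\alpha^{-2}\rho(1/N)\,LV(u,x_0),\qquad\forall u\in Q.
\]
\end{theorem}

The proof rests on three lemmas. The first shows that moving the prox-function costs only a factor $2$ in the usual three-point inequality.

\begin{lemma}\label{l:move}
Let $\bar x,z\in I$, $0<\tau\le\alpha/16$, and $x=\bar x+\tau(z-\bar x)$. Then
\begin{equation}\label{eq:move}
\Phi_x(t)-\Phi_{\bar x}(z)-\Phi_{\bar x}'(z)(t-z)\ge\tfrac12B_x(t,z),\qquad\forall t\in I.
\end{equation}
\end{lemma}

\begin{proof}
The case $z=\bar x$ is clear. Otherwise we change the variable affinely, add an affine function to $h$, and rescale. We may then assume $\bar x=0$, $z=1$, $x=\tau$, $h(0)=h'(0)=0$ and $h(1)=1$.

Put $p=h[0,\tau]$ and $\psi(r)=\Phi_\tau(r)-h(\tau)-p(r-\tau)$. Then $\psi(\tau)=0$, $\psi'(r)\ge0$ for $r\ge\tau$, and the divergence of $\psi$ is $B_\tau$. For $r\in[\tau,1]$,
\[
\Phi_\tau'(r)-\Phi_0'(r)=h[\tau,r]-h[0,r]=\frac\tau r\big(h[\tau,r]-p\big)\ge\tau\psi'(r),
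\]
with equality at $r=1$. Since $\Phi_\tau(\tau)=h(\tau)\ge\Phi_0(\tau)$, integration gives $\Phi_\tau(1)-\Phi_0(1)\ge\tau\psi(1)$. So the left-hand side of \eqref{eq:move} is at least
\[
B_\tau(t,1)+\tau\big(\psi(1)+\psi'(1)(t-1)\big)=(1-\tau)B_\tau(t,1)+\tau\psi(t).
\]
It remains to show that the convex function $\chi(t)=(\frac12-\tau)B_\tau(t,1)+\tau\psi(t)$ is nonnegative. This is clear for $t\ge\tau$, so it suffices to check that
\begin{equation}\label{eq:chi}
\chi'(\tau)=V(0,\tau)-\frac{1/2-\tau}{1-\tau}\,V(1,\tau)\le0 .
\end{equation}
Let $\ell$ be the tangent to $h$ at $\tau$. From $\ell(\tau)\ge0$ and $\ell(1)\le1$ we get $V(0,\tau)=-\ell(0)\le\tau/(1-\tau)\le\alpha/15$. By Lemma \ref{l:rho}(i), $2\ell(\frac12)\le2h(\frac12)\le2^{-\alpha}\le1-\alpha/2$. Hence
\[
V(1,\tau)=1-2\ell(\tfrac12)+\ell(0)\ge\frac\alpha2-\frac\alpha{15}\ge4V(0,\tau).
\]
This gives \eqref{eq:chi}, because $\frac12-\tau\ge\frac14$.
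\end{proof}

In the next two lemmas, $\theta$ and $\kappa$ are any numbers such that
\begin{equation}\label{eq:kappa}
0<\theta\le\alpha/32,\qquad\rho(\vartheta)\le\kappa\vartheta^2\quad\forall\vartheta\in[\theta,1].
\end{equation}
By Lemma \ref{l:rho}(i), this implies
\begin{equation}\label{eq:small}
\rho(\vartheta)/\vartheta^2\le\kappa\max\{1,(\vartheta/\theta)^{\alpha-1}\},\qquad\forall\vartheta\in(0,1].
\end{equation}
The second lemma replaces triangular scaling. Its proof uses the kernel only through \eqref{eq:two}. It therefore applies, with the same $\alpha$ and $\rho$, to every convex $C^2$ function satisfying \eqref{eq:two}.

\begin{lemma}\label{l:mean}
Let $h\in C^2(I)$ and $x,z,z_+\in I$. Let $H(\sigma)$ be the mean value of $h''$ on the segment $J_\sigma$ with endpoints $x+\theta(z-x)$ and $x+\sigma\theta(z_+-x)$. Put $\bar H=4\int_{1/4}^{1/2}H(\sigma)\,d\sigma$. Then
\[
(z_+-z)^2\,\bar H\le500\,\kappa\alpha^{-2}B_x(z_+,z).
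\]
\end{lemma}

\begin{proof}
We may assume $z_+\ne z$. Put $v=z-x$, $v_+=z_+-x$, $W=\max\{|v|,|v_+|\}$ and $\lambda_\sigma=|v-\sigma v_+|/W\le3/2$. Then $J_\sigma\subset[x-\theta W,x+\theta W]$ and $|J_\sigma|=\theta W\lambda_\sigma$. This length vanishes for at most one $\sigma$, which we ignore.

Fix a point $t$ between $z$ and $z_+$ with $|t-x|\ge W/8$. Let $a$ be the endpoint of $J_\sigma$ farther from $t$. Since $\theta\le1/32$, the segment $J_\sigma$ lies between $a$ and $t$, and
\[
2|J_\sigma|\le\tfrac34|t-x|\le|t-a|\le2W .
\]
Thus $\vartheta=2|J_\sigma|/|t-a|$ belongs to $[\theta\lambda_\sigma,1]$. Taylor's formula and \eqref{eq:two} give
\begin{equation}\label{eq:H}
|J_\sigma|^2H(\sigma)\le V(a+\vartheta(t-a),a)\le\rho(\vartheta)V(t,a).
\end{equation}

We claim that $V(t,a)\le(2/\alpha)V(x,t)$. If $a$ lies between $x$ and $t$, then $V(t,a)\le V(t,x)\le V(x,t)/\alpha$. Otherwise we may assume $a<x<t$, and then $(x-a)/(t-a)\le8\theta\le\alpha/4$. Using $(t-a)\int_a^th''=V(a,t)+V(t,a)\le(2/\alpha)V(a,t)$, we find
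\[
V(a,t)=\int_a^t(r-a)h''(r)\,dr\le V(x,t)+(x-a)\int_a^th''\le V(x,t)+\tfrac12V(a,t).
\]
Hence $V(t,a)\le V(a,t)/\alpha\le(2/\alpha)V(x,t)$, as claimed.

Now \eqref{eq:H}, \eqref{eq:small} and \eqref{eq:phi} yield
\[
H(\sigma)\le\frac{4\rho(\vartheta)}{\vartheta^2}\,\frac{V(t,a)}{(t-a)^2}\le\frac{15\kappa}\alpha\max\{1,\lambda_\sigma^{\alpha-1}\}\,\Phi_x''(t).
\]
If $|v_+|\le|v|$, then $\lambda_\sigma\ge1/2$ and the maximum is at most $2$. Otherwise $\lambda_\sigma=|\sigma-v/v_+|$, and the mean of the maximum over $\sigma$ is at most $8\int_0^{1/8}\lambda^{\alpha-1}d\lambda\le8/\alpha$. In both cases
\begin{equation}\label{eq:Hbar}
\bar H\le120\,\kappa\alpha^{-2}\,\Phi_x''(t).
\end{equation}

Finally, with $t_r=z+r(z_+-z)$,
\[
B_x(z_+,z)=(z_+-z)^2\int_0^1(1-r)\Phi_x''(t_r)\,dr .
\]
If $|t_r-x|<W/8$ for some $r$, then $|z_+-z|\ge7W/8$. So the set of such $r$ has length at most $2/7$. On its complement \eqref{eq:Hbar} applies, and the integral of $1-r$ over the complement is at least $25/98>1/4$. This proves the lemma.
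\end{proof}

The third lemma shows why the longer query step leads to mean curvature.

\begin{lemma}\label{l:step}
Let $x,z,z_+\in Q$, $0<\tau\le\theta/4$, $y=x+\theta(z-x)$ and $x_+=x+\tau(z_+-x)$. Then
\begin{equation}\label{eq:step}
f(x_+)\le(1-\tau)f(x)+\tau l_y(z_+)+500\,\tau\theta\kappa L\alpha^{-2}B_x(z_+,z).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $f$ and $h$ are $C^2$. Let $s=\sigma\theta$ with $\sigma\in[1/4,1/2]$, and put $w=x+s(z_+-x)$. Then
\[
f(w)=(1-s)l_w(x)+s\,l_w(z_+)\le(1-s)f(x)+s\,l_w(z_+).
\]
Since $x_+=(1-\tau/s)x+(\tau/s)w$ and $\tau\le s$, convexity gives
\begin{equation}\label{eq:w}
f(x_+)\le(1-\tau)f(x)+\tau l_w(z_+).
\end{equation}

We now compare $l_w$ with $l_y$. Put $e=w-y$, $w_r=y+re$, $\Delta=z_+-z$ and $\lambda=(1-s)/(\theta-s)>1$. From $e=\theta\Delta-(\theta-s)(z_+-x)$ we get
\[
z_+-w_r=\lambda\theta\Delta-(\lambda-1+r)e .
\]
The form $G=\nabla^2f(w_r)$ is positive semidefinite on directions parallel to $Q$. So, for $r\in[0,1]$,
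\begin{align*}
\frac{d}{dr}\,l_{w_r}(z_+)&=\langle Ge,z_+-w_r\rangle\le\lambda\theta\langle Ge,\Delta\rangle-(\lambda-1)\langle Ge,e\rangle\\
&\le\frac{\lambda^2\theta^2}{4(\lambda-1)}\langle G\Delta,\Delta\rangle
=\frac{(1-s)^2\theta^2}{4(\theta-s)(1-\theta)}\langle G\Delta,\Delta\rangle\le\theta\langle G\Delta,\Delta\rangle .
\end{align*}
By relative smoothness, $\langle G\Delta,\Delta\rangle\le L\sum_i\Delta_i^2h''((w_r)_i)$. Integration over $r$ gives
\[
l_w(z_+)\le l_y(z_+)+\theta L\sum_i\Delta_i^2H_i(\sigma),
\]
where $H_i$ is the function of Lemma \ref{l:mean} for the coordinate $i$. We substitute this into \eqref{eq:w}, average over $\sigma$ and apply Lemma \ref{l:mean}. This gives \eqref{eq:step}. The argument also allows a different kernel satisfying \eqref{eq:two} in each coordinate.

In the general case, discard the coordinates that are constant on $Q$. Let $\xi$ be a random vector with a smooth density on the affine hull of $Q$, compactly supported in the relative interior of $Q$. Put
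\[
f^\varepsilon(u)=\mathbb{E}f((1-\varepsilon)u+\varepsilon\xi),\qquad h_i^\varepsilon(t)=\mathbb{E}h((1-\varepsilon)t+\varepsilon\xi_i).
\]
These functions are smooth and convex, and $L\sum_ih_i^\varepsilon(u_i)-f^\varepsilon(u)$ is convex on $Q$. Each $h_i^\varepsilon$ satisfies \eqref{eq:two}, because these inequalities are preserved by affine substitutions and by averaging. So \eqref{eq:step} holds for the smoothed functions. It involves only values and first derivatives along $Q$, and these converge locally uniformly as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
For $1\le k\le N-1$ we have $1/K\le\theta_k\le\alpha/32$, so $(\theta_k,\kappa)$ satisfies \eqref{eq:kappa} by Lemma \ref{l:rho}(iii). From $a_k\le2\beta(k+1+k_0)$ we get
\begin{equation}\label{eq:par}
\tau_k\le\theta_k/4\le\alpha/16,\qquad500\,a_k\theta_k\kappa L\alpha^{-2}\le\tfrac12 .
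\end{equation}

We prove by induction that $A_kf(x_k)\le\Psi_k(z_k)$. Since $\kappa\ge20$ and $1+k_0\le258/\alpha$, we have $A_1L\le1$. So the case $k=1$ follows from relative smoothness.

For the induction step, we first show that
\begin{equation}\label{eq:three}
m_k(u)+\Phi_{x_k}(u)\ge\Psi_k(z_k)+\langle\nabla\Psi_k(z_k),u-z_k\rangle+\tfrac12B_{x_k}(u,z_k),\quad\forall u\in Q.
\end{equation}
Recall that $m_k$ is affine. For $k=1$, \eqref{eq:three} holds because $\Phi_{x_1}$ and $d$ have the same value and gradient at $z_1=x_1$. For $k\ge2$, it is Lemma \ref{l:move} applied in each coordinate, with $\bar x=x_{k-1}$ and $z=z_k$.

The inner product in \eqref{eq:three} is nonnegative by the optimality of $z_k$. Taking $u=z_{k+1}$ and using the induction hypothesis, we obtain
\[
\Psi_{k+1}(z_{k+1})\ge A_kf(x_k)+a_kl_{y_k}(z_{k+1})+\tfrac12B_{x_k}(z_{k+1},z_k)\ge A_{k+1}f(x_{k+1}).
\]
The last inequality is \eqref{eq:step} multiplied by $A_{k+1}$, together with \eqref{eq:par}.

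Since $\Phi_x\le d$ and $l_y\le f$, it follows that
\[
A_Nf(x_N)\le\Psi_N(u)\le A_Nf(u)+V(u,x_0),\qquad\forall u\in Q .
\]
It remains to note that $1/A_N=3.2\cdot10^5\alpha^{-2}L\rho(1/K)$ and $\rho(1/K)\le\rho(1/N)$.
\end{proof}

\begin{remark}
Compactness of $Q$ only ensures that the auxiliary problems have solutions. The set $Q$ may lie in an affine subspace. Hence the theorem also covers prox-functions of the form $\sum_ih(\langle c_i,x\rangle-b_i)$, such as $\|Cx-b\|_p^p$, when the matrix $C$ with rows $c_i$ is injective.
\end{remark}

\section{Lower bounds for the entropic prox-function}\label{s:entropy}

In this section the prox-function is $\sum_ix_i\ln x_i$, and its divergence is $\KL(x,u)=\sum_i(x_i\ln(x_i/u_i)-x_i+u_i)$. We call $F:\R^n_+\to\R$ \emph{admissible} if it is convex, is $C^1$ on $\R^n_{++}$, and satisfies
\[
F(x)\le F(y)+\langle\nabla F(y),x-y\rangle+\KL(x,y),\qquad\forall x\in\R^n_+,\ y\in\R^n_{++}.
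\]
As in \cite{AO}, queries have positive coordinates, while the output may lie on the boundary. We write $x(S)=\sum_{i\in S}x_i$.

\begin{theorem}\label{th:simplex}
Let $n_0=40(N+1)^2(1+\ln(N+1))$ and $n\ge9n_0$. For every $N$-step method on the unit simplex $\Delta_n$ and every $L>0$, there is an admissible $F$ such that, for $f=LF$,
\[
f(\hat x)-\min_{\Delta_n}f\ge\frac{L\ln(n/n_0)}{36(N+1)} .
\]
\end{theorem}

The Bregman gradient method started at the barycenter has error at most $L\ln n/N$. So for fixed $\nu>0$, large $n$, and all $N$ with $N^{2+\nu}\le n$, the optimal rate is of order $L\ln n/N$.

We derive the theorem from a lemma that is also needed in Sect.~\ref{s:lower}. It uses a resisting oracle \cite{NY,GN}. Smoothing a maximum of shifted linear pieces by the right Bregman--Moreau envelope \cite{BDL} is the approach of \cite{AO}. The new element is a family of homogeneous pieces on nested sets. These pieces hide one another without any shifts, so one shift pays for $k$ oracle calls.

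\begin{lemma}\label{l:blocks}
Let $M,k\ge1$ and $q\ge9$ be integers with $Mk\ge N+1$. Put $\varepsilon=4/(q-1)$ and $\eta=1/(4M^2)$. Suppose that $n\ge10kM^2(1+\ln M)q^k$ and $0\le\omega\le\eta/(2q^k)$, and let
\[
X=\Big\{x\in\R^n:\ x_i\ge\omega,\ \sum_i(x_i-\omega)\le1\Big\}.
\]
For every $N$-step method on $X$ there are an admissible $F$ and distinct indices $i_1,\dots,i_M$ such that the point $\bar x=\omega\mathbf 1+\frac1M\sum_be_{i_b}$ satisfies
\[
F(\hat x)-F(\bar x)\ge-\ln\Big(1-\frac{1-\varepsilon}M\Big)-\frac1{4M}\ge\frac1{4M}.
\]
\end{lemma}

\begin{proof}
\emph{The envelope.} Let $g$ be a maximum of finitely many affine functions whose slopes in each coordinate lie in $[\varepsilon-1,1]$. Put
\[
F_g(x)=\min_{u\ge0}\{g(u)+\KL(x,u)\}.
\]
The minimum is attained by coercivity, and $F_g$ is convex because $\KL$ is jointly convex. Optimality in each coordinate shows that a minimizer $u$ satisfies
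\begin{equation}\label{eq:u}
x_i/2\le u_i\le x_i/\varepsilon,\qquad u_i=x_i\ \text{ if $g$ does not depend on $u_i$}.
\end{equation}
If $x>0$, then for all $x'\ge0$,
\[
F_g(x')\le g(u)+\KL(x',u)=F_g(x)+\langle\ln(x/u),x'-x\rangle+\KL(x',x).
\]
A convex function touched from above by a differentiable function is differentiable at that point. Hence $F_g$ is admissible and $\nabla F_g(x)=\ln(x/u)$. If $\tilde g\ge g$ is another such maximum and $\tilde g(u)=g(u)$, then $u$ is also a minimizer for $\tilde g$. In that case $F_{\tilde g}$ and $F_g$ have the same value and gradient at $x$.

\emph{The oracle.} Adding idle queries, we may assume $N+1=Mk$. We regard the output as the last round, and index the rounds lexicographically by $(b,j)$, where $1\le b\le M$ and $0\le j<k$. Fix $\lfloor n/q^k\rfloor$ disjoint groups of $q^k$ coordinates.

In round $(b,0)$, choose an unused group $S_{b,0}$ such that
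\begin{equation}\label{eq:light}
x'(S_{b,0})\le(b-b')\eta\quad\text{for the point $x'$ of each round $(b',j')$ with $b'<b$}.
\end{equation}
To see that this is possible, give a group $S$ the weight $\sum(x'(S)-q^k\omega)/(b-b')$, summed over these rounds. All terms are nonnegative, and the total weight of all groups is at most $k(1+\ln M)$. At least $8kM^2(1+\ln M)$ groups are unused, so one of them has weight at most $\eta/2$. This group satisfies \eqref{eq:light}, since $q^k\omega\le\eta/2$.

In round $(b,j)$, with point $x$, let $S_{b,j+1}$ consist of the $q^{k-j-1}$ indices in $S_{b,j}$ with the smallest $x_i$. Add the piece
\[
g_{b,j}(u)=u(S_{b,j}\setminus S_{b,j+1})-(1-\varepsilon)u(S_{b,j+1})-(b-1)\eta .
\]
Answer according to $F_g$, where $g$ is the maximum of the pieces added so far. Let $F$ be the envelope of the maximum of all $Mk$ pieces.

\emph{Consistency.} Let $u$ be a minimizer for $F_g(x)$ in round $(b,j)$. By \eqref{eq:u},
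\[
u(S_{b,j}\setminus S_{b,j+1})\ge\tfrac{q-1}2\,x(S_{b,j+1})\ge2u(S_{b,j+1}),
\]
and therefore
\begin{equation}\label{eq:dom}
g(u)\ge g_{b,j}(u)\ge u(S_{b,j+1})-(b-1)\eta .
\end{equation}
A later piece with the same $b$ is at most the right-hand side of \eqref{eq:dom}. By \eqref{eq:u} and \eqref{eq:light}, a piece with first index $b''>b$ is at most $x(S_{b'',0})-(b''-1)\eta\le-(b-1)\eta$. So later pieces do not change $g(u)$, and all answers agree with $F$. In the last round, \eqref{eq:dom} gives $F(\hat x)\ge-(M-1)\eta$.

\emph{The comparison point.} Let $S_{b,k}=\{i_b\}$, $m=\omega+1/M$ and $\zeta=(1-\varepsilon)/M$. Take $u_{i_b}=m/(1-\zeta)$ for each $b$, and $u_i=\omega$ elsewhere. Every piece is at most $q^k\omega-Mm\zeta/(1-\zeta)$ at $u$, while
\[
\KL(\bar x,u)=Mm\Big(\ln(1-\zeta)+\frac\zeta{1-\zeta}\Big).
\]
Since $Mm\ge1$, we get $F(\bar x)\le\eta/2+\ln(1-\zeta)$. The lemma follows, because $M\eta=1/(4M)$ and $-\ln(1-\zeta)\ge\zeta\ge1/(2M)$.
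\end{proof}

\begin{proof}[Proof of Theorem \ref{th:simplex}]
We may take $L=1$. Put $T=N+1$ and $k=\lfloor\log_9(n/n_0)\rfloor\ge1$. We use Lemma \ref{l:blocks} with $\omega=0$, so that $\bar x\in\Delta_n\subset X$.

If $k\le T$, take $q=9$ and $M=\lceil T/k\rceil\le\min\{T,2T/k\}$. Then $10kM^2(1+\ln M)\le n_0$, so the lemma applies. The error is at least
\[
\frac1{4M}\ge\frac k{8T}\ge\frac{\log_9(n/n_0)}{16T}\ge\frac{\ln(n/n_0)}{36T}.
\]
If $k>T$, apply the lemma with $M=1$, with $T$ in place of $k$, and with $q=\lfloor(n/n_0)^{1/T}\rfloor\ge9$. The error is at least
\[
\ln\frac{q-1}4-\frac14\ge\frac{\ln(q+1)}6\ge\frac{\ln(n/n_0)}{6T}.\qedhere
\]
\end{proof}

The exact constant in Theorem \ref{th:main}(a) requires a second construction, in a much larger dimension. For $\theta\in(0,1)$ define
\[
P(n,\theta,M)=\Big\{t\in[\theta,1]^n:\ \sum_i(t_i-\theta)\le M(1-\theta)\Big\}.
\]

\begin{lemma}\label{l:nested}
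Let $q,r\ge3$ be integers, $n=rq^N$ and $P=P(n,1/n,1)$. For every $N$-step method on $P$, with output $\hat t$, there is an admissible $F$ such that
\[
F(\hat t)-\min_PF\ge(1-2/r)\ln(q/2)-N-1 .
\]
\end{lemma}

\begin{proof}
Put $c=2/q$ and $\lambda=\ln(q/2)$. Let $\pi(s)=s\ln(s/c)-s+c$ for $s\ge c$, and $\pi(s)=0$ for $s\le c$. This function is convex and $C^1$. Its tangent at $1$ shows that $\pi(s)\ge\lambda s-1$. By convexity, $\pi(s)\le\lambda s$ on $[0,1]$.

For nested sets $\{1,\dots,n\}=S_0\supset\dots\supset S_{N+1}=\{i_*\}$, put
\[
F(t)=\sum_{j=0}^N\pi\big(t(S_j\setminus S_{j+1})\big)-\lambda\sum_it_i .
\]
The function $s\ln s-\pi(s)$ is convex. So is $\sum_{i\in U}t_i\ln t_i-t(U)\ln t(U)$ for any $U$, by the log-sum inequality. The sets $S_j\setminus S_{j+1}$ are disjoint, so $F$ is admissible.

Every $t\in P$ has $\sum_it_i\le2$. At the $k$-th query $t$, let $S_k$ consist of the $rq^{N-k}$ indices in $S_{k-1}$ with the smallest $t_i$. Then $t(S_k)\le c$, so the terms with $j\ge k$ have zero value and zero gradient at $t$. The answer is thus determined by $S_1,\dots,S_k$.

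Finally, choose $i_*\in S_N$ with $\hat t_{i_*}\le2/r$. The lower bound on $\pi$ gives $F(\hat t)\ge-2\lambda/r-N-1$. At the point of $P$ with $t_{i_*}=1$ and all other coordinates equal to $1/n$, the upper bound on $\pi$ gives $F\le-\lambda$.
\end{proof}

\section{Lower bounds for an arbitrary separable prox-function}\label{s:lower}

We now return to a general kernel.

\begin{theorem}\label{th:lower}
If $\alpha=0$, then $\Risk_N(h)\ge1/N$. If $\alpha>0$, then $\Risk_N(h)\ge4\cdot10^{-5}\alpha\rho(1/N)$.
\end{theorem}

The proof uses the following reduction. On a suitable polytope, every separable prox-function has at least the curvature of a multiple of the entropy, and $\rho$ determines this multiple.

\begin{lemma}\label{l:transfer}
Suppose that every $N$-step method on $P=P(n,\theta,M)$ has error at least $\Gamma>0$ for some admissible $F$. Then
\[
\Risk_N(h)\ge\frac{\rho(\theta)}{\theta}\cdot\frac{\Gamma}{M\Lambda(\theta)},\qquad\text{where }\ \Lambda(\theta)=\int_\theta^1\frac{\rho(t)}{t^2}\,dt .
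\]
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$. Choose $a\ne b$ such that $\varphi(t)=V(a+t(b-a),a)$ satisfies $\varphi(\theta)\ge(1-\varepsilon)\rho(\theta)\varphi(1)$. We have $\int_0^\theta\varphi''=\varphi'(\theta)\ge\varphi(\theta)/\theta$. So there are $\nu\in(0,\theta)$ and a continuous function $\chi$, vanishing outside $[\nu,\theta]$, such that $0\le\chi\le\varphi''$ on $[0,1]$ outside a finite set and
\[
\int\chi\ge(1-\varepsilon)^2\varphi(1)\rho(\theta)/\theta .
\]

For an integer $m$, put $v_j=j/m$ and
\[
\tilde h(t)=\frac1m\sum_{j:\ \nu\le v_j\le1}\frac{\varphi(v_jt)}{v_j^2},\qquad t\in[\theta,1].
\]
Outside a finite set, $\tilde h''(t)\ge\frac1m\sum_{j=1}^m\chi(v_jt)$. As $m\to\infty$, these Riemann sums converge to $t^{-1}\int\chi$ uniformly on $[\theta,1]$. At the same time, the divergence $V_{\tilde h}(1,\theta)$ converges to
\begin{align*}
\int_\nu^1\frac{V_\varphi(v,v\theta)}{v^2}\,dv&\le\int_0^1\!\!\int_\theta^1(1-t)\varphi''(vt)\,dt\,dv=\int_\theta^1\frac{1-t}t\,\varphi'(t)\,dt\\
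&\le\int_\theta^1\frac{\varphi(t)}{t^2}\,dt\le\varphi(1)\Lambda(\theta),
\end{align*}
where we integrated by parts. Put $G=(1-\varepsilon)^3\varphi(1)\rho(\theta)/\theta$. For large $m$,
\begin{equation}\label{eq:sim}
\tilde h(t)-Gt\ln t\ \text{ is convex on }[\theta,1],\qquad V_{\tilde h}(1,\theta)\le(1+\varepsilon)\varphi(1)\Lambda(\theta).
\end{equation}

Choose a positive integer $D$ such that all the numbers $D/(mv_j^2)$ are integers. Define an injective affine map $E$ by replacing each coordinate $t_i$ with $D/(mv_j^2)$ copies of $a+v_jt_i(b-a)$, for every $j$ in the sum defining $\tilde h$. Then $Q=E(P)$ is a polytope in a power of $I$, and $d(Et)$ equals $D\sum_i\tilde h(t_i)$ up to an affine function. Put $x_0=E(\theta\mathbf 1)$. By convexity and \eqref{eq:sim}, every $t\in P$ satisfies
\[
V(Et,x_0)\le D\sum_i\frac{t_i-\theta}{1-\theta}\,V_{\tilde h}(1,\theta)\le(1+\varepsilon)DM\varphi(1)\Lambda(\theta)=:R .
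\]

Fix an affine left inverse $\Pi$ of $E$. For admissible $F$, the function $f=DG\,F\circ\Pi$ is convex, and by \eqref{eq:sim} it is $1$-smooth relative to $d$ on $Q$. The data $Q,x_0,R$ do not depend on $F$, and one oracle call for $f$ is simulated by one call for $F$. So every $N$-step method on $Q$ has error at least $DG\Gamma$ for some such $f$. We divide by $R$ and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\alpha=0$. By Lemma \ref{l:rho}(ii), $\rho(\theta)=\theta$ and $\Lambda(\theta)=\ln(1/\theta)$. Lemmas \ref{l:nested} and \ref{l:transfer} give, for large $q$,
\[
\Risk_N(h)\ge\frac{(1-2/r)\ln(q/2)-N-1}{N\ln q+\ln r}.
\]
Letting first $q\to\infty$ and then $r\to\infty$, we obtain $\Risk_N(h)\ge1/N$.

Let $\alpha>0$. Then $\Lambda(\theta)\le1/\alpha$ by Lemma \ref{l:rho}(i). Apply Lemma \ref{l:blocks} with $M=N+1$, $k=1$, $q=9$, $\omega=1/(72M^2)$ and $n$ large enough. Put $s=\omega+1/M$ and $\theta=\omega/s=1/(72M+1)$. Then $\bar x\in sP(n,\theta,M)\subset X$. Since $\KL$ is homogeneous, $t\mapsto F(st)/s$ is admissible whenever $F$ is. So the hypothesis of Lemma \ref{l:transfer} holds with $\Gamma=1/(4Ms)=18M\theta$. Using $\theta\ge1/(145N)$ and Lemma \ref{l:rho}(iii), we conclude that
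\[
\Risk_N(h)\ge18\alpha\rho(\theta)\ge\frac{18\,\alpha}{20\cdot145^2}\,\rho(1/N)\ge4\cdot10^{-5}\alpha\rho(1/N).\qedhere
\]
\end{proof}

\begin{remark}
An exact oracle is a $(\delta,L)$-oracle in the sense of \cite{Sav} for every $\delta\ge0$. The lower bounds therefore also apply to inexact and intermediate methods. In particular, for the Shannon and Burg entropies, no deterministic guarantee valid for all feasible sets can improve the term $LV(x_*,x_0)/N$, even by a constant factor.
\end{remark}

\section{Conclusion}

We have shown that the scaling modulus $\rho$ determines the dimension-free complexity of relatively smooth minimization for every separable prox-function. When the symmetry coefficient vanishes, the Bregman gradient method is exactly optimal. Otherwise, the method with a moving prox-function attains the optimal order $\rho(1/N)$ without triangular scaling. For the entropy on the simplex, the factor $\ln n$ in the classical estimate is necessary when $n\ge N^{2+\nu}$.

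The risk in Theorem \ref{th:main} is a worst case over feasible sets, so a particular set may allow a faster rate. The lower bounds concern deterministic methods, and the analysis of Algorithm \ref{alg} uses an exact oracle and separability. We do not know whether $\rho$ also governs non-separable prox-functions or the accumulation of oracle errors, or whether the constants in Theorem \ref{th:main}(b) can be made independent of $\alpha$.

\end{document}
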